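\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\q{\hfill\rule{0.5ex}{1.3ex}}
\newcommand{\E}{\mathbb{E}}
\title{A note on optimal competitive ratios for dynamic multi-resource fair allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent \textbf{Abstract.} The dynamic {\it dominant resource
fairness} (DRF) mechanism irrevocably allocates $m$ divisible
resources to arriving agents with Leontief preferences. Its
competitive ratio is $1/m$, both for the sum and for the minimum of
the dominant shares. In this paper, we determine the best possible
ratio for each objective exactly, for every $m\geq2$, when dynamic
Pareto optimality is required up to a factor $\beta\in[0,1]$. Both
ratios equal $1/m$ at $\beta=1$, but both are
$(1+o(1))(1-\beta)/\ln m$ for every fixed $\beta<1$. At $\beta=0$
they are $1/(1+\ln m)$ for the sum and $1/(1+W((m-1)/e))$ for the
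minimum, where $W$ is the Lambert function. Our optimal mechanism for
the minimum keeps the sharing incentives, dynamic envy freeness and
strategyproofness of dynamic DRF. Moreover, at $\beta=0$ a single
mechanism attains $1/(1+\ln m)$ for both objectives.

\section{Introduction}
The users of a computing cluster need processors, memory and
bandwidth in different proportions, so a fair scheduler has to compare
bundles of several resources. The {\it dominant resource fairness}
(DRF) mechanism of Ghodsi et al.\ \cite{Ghodsi11} measures a bundle by
its dominant share, the largest fraction of a resource that it
contains, and gives all users the largest feasible common dominant
share.

The efficiency of DRF has been studied closely. Parkes, Procaccia and
Shah \cite{Parkes15} showed that, with $m$ resources, a mechanism
satisfying any one of sharing incentives, envy freeness and
strategyproofness cannot guarantee more than $1/m$ of the optimal sum
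of dominant shares. Bei, Li and Luo \cite{Bei22}, and later Lou and
Luo \cite{Lou26}, obtained better guarantees for two resources by
comparing with the best fair allocation. For systems that change over
time, Friedman, Psomas and Vardi \cite{Friedman15} and Im et al.\
\cite{Im20} studied fairness when a limited number of allocations may
be taken back.

Kash, Procaccia and Shah \cite{Kash14} introduced the model of this
paper, in which $n$ agents arrive one by one and nothing is taken
back. Their dynamic DRF mechanism satisfies {\it dynamic Pareto
optimality} (DPO): with $k$ agents present it may use a $k/n$ fraction
of each resource, and it reaches this quota for some resource. Li,
Liu, Zhang and Zhang \cite{Li15} proved that dynamic DRF is
$1/m$-competitive for the sum of the dominant shares (maxsum) and for
their minimum (maxmin). They showed that the first bound is tight for
dynamic DRF, and that no mechanism satisfying DPO beats $1/(m-1)$ for
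maxmin. Recently, Jiang et al.\ \cite{Jiang26} trained allocators that
satisfy DPO and other axioms approximately, and measured the
trade-offs on cluster traces. We know of no earlier mechanism in this
model with a ratio above $1/m$ for either objective.

In this paper, we show that the loss of a factor $m$ comes from
insisting on exact DPO. Say that a mechanism satisfies $\beta$-DPO if
it always uses at least a $\beta$ fraction of the quota of some
resource. For every $m\geq2$ and $\beta\in[0,1]$, we find the best
ratios $\sigma_m(\beta)$ for maxsum and $\rho_m(\beta)$ for maxmin
among all such mechanisms, deterministic or randomized. At $\beta=1$
both equal $1/m$, which closes the gap left in \cite{Li15}. For every
fixed $\beta<1$, both are asymptotic to $(1-\beta)/\ln m$. The gain is
already visible with few resources, as the following rounded values
show.
\begin{center}
\begin{tabular}{r|c|cc|cc}
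\hline
$m$ & dynamic DRF & $\sigma_m(0.9)$ & $\sigma_m(0)$ & $\rho_m(0.9)$ & $\rho_m(0)$\\
\hline
2   & 0.500 & 0.541 & 0.591 & 0.703 & 0.782\\
4   & 0.250 & 0.310 & 0.419 & 0.447 & 0.624\\
10  & 0.100 & 0.165 & 0.303 & 0.252 & 0.476\\
100 & 0.010 & 0.055 & 0.178 & 0.080 & 0.276\\
\hline
\end{tabular}
\end{center}
For maxmin, our mechanism keeps sharing incentives, dynamic envy
freeness and strategyproofness exactly. For maxsum, it keeps sharing
incentives up to the factor $\beta$, and we do not claim
strategyproofness. Such concessions are unavoidable by
\cite{Parkes15}.

Our mechanisms spend their reserve only when the target ratio would
otherwise be missed. This is the threat-based principle of El-Yaniv et
al.\ \cite{ElYaniv01} for one-way trading. The constants $1+\ln m$ and
$1+W((m-1)/e)$ also occur in online knapsack and one-way trading with
prices in $[1,m]$ \cite{ElYaniv01,Wu25,Zhou08}. Our hard instances
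refine those of \cite{Li15}.

Section 2 fixes the model. Section 3 determines the two optimal
ratios, gives one mechanism for both objectives, and finds the ratio
of the cautious LP mechanism, which was asked for in \cite{Li15}.
Section 4 implements the maxmin mechanism with $O(m)$ amortized
operations per step. Section 5 states some remaining questions.

\section{Dynamic Dominant Resource Fairness}
There are $n$ agents and $m\geq2$ divisible resources. We measure every
resource in units of $1/n$ of its supply. Agent $i$ arrives at step
$i$, never leaves, and reports a normalized demand vector
$\mathbf{d}_i=(d_{i1},\ldots,d_{im})\in(0,1]^m$ with $\max_r
d_{ir}=1$. Its utility for a bundle $(A_1,\ldots,A_m)$ is $\min_r
A_r/d_{ir}$.

At step $k$, a {\it mechanism} knows $n$ and
$\mathbf{d}_1,\ldots,\mathbf{d}_k$, and gives each agent $i\leq k$ a
bundle $x_i^k\mathbf{d}_i$. The number $x_i^k$ is the {\it dominant
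share} of agent $i$, and we put $x_i^k=0$ for $i>k$. As in
\cite{Li15}, the shares must be irrevocable, that is, $x_i^k\geq
x_i^{k-1}$, and must satisfy the capacity constraints
\begin{equation}\label{cap}
\sum_{i=1}^k d_{ir}x_i^k\leq k \quad\text{for all } r.
\end{equation}
We call the left side the {\it usage} of resource $r$. For
$\beta\in[0,1]$, we consider the following properties, each required
at every step $k$.
\begin{itemize}
\item $\beta$-DPO: some resource has usage at least $\beta k$. The case
$\beta=1$ is DPO, and the case $\beta=0$ is no restriction.
\item $\beta$-SI: $x_i^k\geq\beta$ for all $i\leq k$. The case
$\beta=1$ is {\it sharing incentives} (SI).
\item {\it Dynamic envy freeness} (DEF): if an agent $i\leq k$ strictly
prefers the bundle of agent $j$ to its own, then $j<i$ and
$x_j^k=x_j^{i-1}$.
\item {\it Strategyproofness} (SP): whatever the others report, no
agent has a larger utility at step $k$ after a false report than after
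the true one.
\end{itemize}

The dynamic DRF mechanism sets $x_i^k=\max\{x_i^{k-1},M^k\}$ for
$i\leq k$, where $M^k$ is the largest value allowed by (\ref{cap}). It
satisfies SI, DPO, DEF and SP \cite{Kash14}. We denote its shares by
$\bar x_i^k$.

\section{Competitive ratios analysis}
We use the benchmarks of \cite{Li15}: at step $k$, the optimum is the
best objective value of a nonnegative vector satisfying (\ref{cap}).
Let
\[
L_r^k=\sum_{i=1}^k d_{ir},\qquad L^k=\max_r L_r^k,\qquad \mu_k=k/L^k,
\]
and let
\begin{equation}\label{lp}
V_k=\max\Big\{\sum_{i=1}^k y_i:\ y\geq0,\ \sum_{i=1}^k d_{ir}y_i\leq1
\text{ for all } r\Big\}.
\end{equation}
The maxmin optimum is $\mu_k$, and the maxsum optimum is $kV_k$. The
vector with all entries $1/L^k$ is feasible in (\ref{lp}), and adding
the $m$ constraints gives $\sum_i y_i\leq m$. Hence
\begin{equation}\label{basic}
1\leq\mu_k\leq V_k\leq m,\qquad V_1\leq V_2\leq\cdots\leq V_n.
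\end{equation}

A mechanism is {\it $c$-competitive} for an objective if, for every
$n$, every demand sequence and every step, its objective value is at
least $c$ times the optimum. Its {\it competitive ratio} is the
largest such $c$. For a randomized mechanism, the demand sequence is
fixed in advance, the objective value is taken in expectation, and all
constraints and required properties hold with probability one. By
(\ref{basic}), SI implies a ratio of at least $1/m$ for both
objectives, as observed in \cite{Li15}.

For $\epsilon\in(0,1]$, an {\it $\epsilon$-group} consists of $m$
consecutive agents, the $r$th of which demands $1$ of resource $r$ and
$\epsilon$ of every other resource.

\subsection{The maxsum objective}
Let $\beta_1=1/(1+\ln m)$. For $\beta\in[\beta_1,1]$, let
$\sigma_m(\beta)$ be the solution $\sigma\in[\beta/m,\beta]$ of
\begin{equation}\label{sigma}
\beta+\sigma\ln\frac{m\sigma}{\beta}=1.
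\end{equation}
It exists and is unique, because on this interval the left side
increases strictly from $\beta$ to $\beta/\beta_1$. We have
$\sigma_m(1)=1/m$ and $\sigma_m(\beta_1)=\beta_1$. For
$\beta<\beta_1$, put $\sigma_m(\beta)=\beta_1$.

The following lemma bounds the cost of reaching a target ratio when
agent $i$ is already sure to have a share $g_i$.

\vspace{2mm}\noindent{\bf Lemma~1.} Let $\sigma>0$, and suppose that a
number $g_i\in(0,\sigma m]$ is revealed at each step $i$. There are
irrevocable shares $b_i^k\geq0$, computed online, such that for all
$k$ and $r$,
\[
\sum_{i=1}^k(g_i+b_i^k)\geq\sigma kV_k
\qquad\text{and}\qquad
\sum_{i=1}^k d_{ir}b_i^k\leq\sigma\sum_{i=1}^k\ln\frac{\sigma m}{g_i}.
\]
{\bf Proof.} Put $u_{i,i-1}=g_i$, and $u_{ij}=\max\{g_i,\sigma V_j\}$
for $j\geq i$. By (\ref{basic}), $u_{ij}$ is nondecreasing in $j$ and
is at most $\sigma m$. Let $y^j$ be an optimal solution of (\ref{lp})
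at step $j$, and define
\[
w_j=\sum_{i=1}^j\frac{u_{ij}-u_{i,j-1}}{V_j}\geq0,\qquad
b_i^k=\sum_{j=i}^k w_jy_i^j.
\]
Then $\sum_{i\leq k}b_i^k=\sum_{j\leq k}w_jV_j=\sum_{i\leq
k}(u_{ik}-g_i)$, which gives the first inequality.

If $u_{ij}>u_{i,j-1}$, then $u_{ij}=\sigma V_j$. So in all cases
\[
\frac{u_{ij}-u_{i,j-1}}{V_j}
=\sigma\Big(1-\frac{u_{i,j-1}}{u_{ij}}\Big)
\leq\sigma\ln\frac{u_{ij}}{u_{i,j-1}}.
\]
Each $y^j$ uses at most one unit of each resource. The usage of $b^k$
is therefore at most $\sum_{j\leq k}w_j\leq\sigma\sum_{i\leq
k}\ln(u_{ik}/g_i)$, which gives the second inequality. \q

\vspace{2mm}\noindent{\bf Theorem~1.} For every $\beta\in[0,1]$, there
is a deterministic mechanism satisfying $\beta$-SI and $\beta$-DPO
that is $\sigma_m(\beta)$-competitive for the maxsum objective. No
mechanism satisfying $\beta$-SI or $\beta$-DPO has a larger ratio,
even if it is randomized.\\
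{\bf Proof.} For the first claim we may assume $\beta\geq\beta_1$,
since the mechanism for $\beta_1$ serves all smaller values. Let
$\sigma=\sigma_m(\beta)$, apply Lemma~1 with $g_i=\beta\leq\sigma m$,
and set
\[
x_i^k=\beta\bar x_i^k+b_i^k.
\]
These shares inherit $\beta$-SI and $\beta$-DPO from dynamic DRF.
Their sum is at least $\sum_{i\leq k}(\beta+b_i^k)\geq\sigma kV_k$. By
(\ref{sigma}), every usage is at most $\beta k+\sigma k\ln(\sigma
m/\beta)=k$.

Next, consider any $\sigma$-competitive mechanism satisfying
$\beta$-SI or $\beta$-DPO. Fix integers $t\geq1$ and $N\geq2$, and let
$v_q=m^{q/N}$ for $0\leq q<N$. In phase $0$, there arrive $t$ agents
with demand $(1,\ldots,1)$. In phase $q=1,\ldots,N-1$, there arrives
one $\epsilon_q$-group, where $1+(m-1)\epsilon_q=m/v_q$. Thus
$\epsilon_q\in(0,1)$ and $n=t+(N-1)m$. Let $T_q$ be the expected sum
of shares at the end of phase $q$, and let $T_{-1}=0$.

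At the end of phase $q\geq1$, assigning $v_q/m$ to each agent of that
phase is feasible in (\ref{lp}). So the maxsum optimum is then at
least $tv_q$, and this also holds for $q=0$. Either of the two
properties gives $T_0\geq\beta t$. By irrevocability,
\[
T_q\geq t\,\varphi(v_q),\qquad\text{where }
\varphi(v)=\max\{\beta,\sigma v\}.
\]
Every agent present during phase $q$ has $\sum_r d_{ir}\geq m/v_q$.
Adding the $m$ capacity constraints at step $n$ and dividing by $m$,
we obtain
\[
n\geq\sum_{q=0}^{N-1}\frac{T_q-T_{q-1}}{v_q}
=\frac{T_{N-1}}{v_{N-1}}
+\sum_{q=0}^{N-2}T_q\Big(\frac1{v_q}-\frac1{v_{q+1}}\Big).
\]
Substitute the bound on $T_q$, divide by $t$, let $t\to\infty$, and
then let $N\to\infty$. This gives
\begin{equation}\label{int}
1\geq\frac{\varphi(m)}{m}+\int_1^m\frac{\varphi(v)}{v^2}\,dv.
\end{equation}
Since $\varphi(v)\geq\sigma v$, we get $\sigma\leq\beta_1$, which
settles the case $\beta\leq\beta_1$. If $\beta>\beta_1$, then either
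$\sigma<\beta/m\leq\sigma_m(\beta)$ or $\sigma\in[\beta/m,\beta]$. In
the latter case, splitting the integral at $v=\beta/\sigma$ shows that
the right side of (\ref{int}) equals
$\beta+\sigma\ln(m\sigma/\beta)$. Hence $\sigma\leq\sigma_m(\beta)$.
\q

\subsection{The maxmin objective}
For $\rho\in[1/m,1)$, define
\[
\Lambda(\rho)=\ln\frac{(m-1)\rho}{1-\rho},\qquad
B(\rho)=\rho+\frac{m-1}{m}\big(1-\rho\Lambda(\rho)\big).
\]
We have $B(1/m)=1$, $B(\rho)\to-\infty$ as $\rho\to1$, and
\[
B'(\rho)=1-\frac{m-1}{m}\Big(\Lambda(\rho)+\frac1{1-\rho}\Big)<0
\quad\text{for }\rho>1/m.
\]
So $B$ has a unique fixed point $\beta_2$. With $w=1/\rho-1$, the
equation $B(\rho)=\rho$ becomes $we^w=(m-1)/e$. Thus
\[
\beta_2=\frac{1}{1+W((m-1)/e)},
\]
where $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. Put
$\rho_m(\beta)=B^{-1}(\beta)$ for $\beta\in[\beta_2,1]$, and
$\rho_m(\beta)=\beta_2$ for $\beta<\beta_2$. In particular,
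$\rho_m(1)=1/m$.

We now define a mechanism, which we call {\it reserve DRF}. If
$\beta<\beta_2$, first replace $\beta$ by $\beta_2$. Let
$\rho=\rho_m(\beta)$, so that $1/m\leq\rho\leq\beta$ and
\begin{equation}\label{rho}
\frac{m}{m-1}(\beta-\rho)+\rho\Lambda(\rho)=1.
\end{equation}
At step $k$, let
\[
g_k=\max\{1,\rho\mu_k\},\qquad
f_k(h)=\max_r\sum_{i=1}^k d_{ir}\max\{x_i^{k-1},h\}.
\]
The function $f_k$ is continuous, strictly increasing and unbounded on
$[0,\infty)$. Let $h_k$ be the least $h\geq g_k$ with $f_k(h)\geq\beta
k$, and set $x_i^k=\max\{x_i^{k-1},h_k\}$ for $i\leq k$. In words,
every agent is first raised to $g_k$, and then the lowest shares rise
together until $\beta$-DPO holds. For $\beta=1$ this is dynamic DRF.
By construction,
\begin{equation}\label{levels}
x_i^k=\max_{i\leq j\leq k}h_j,\qquad\text{and}\qquad
f_k(h_k)=\beta k\ \text{ whenever } h_k>g_k.
\end{equation}
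Also $f_k(\beta\mu_k)\geq\beta k$, so
$h_k\leq\max\{g_k,\beta\mu_k\}\leq\beta m$. The rule never checks the
capacity constraints, and the main task is to show that they hold.

\vspace{2mm}\noindent{\bf Lemma~2.} Reserve DRF satisfies (\ref{cap})
at every step.\\
{\bf Proof.} Fix $k$ and $r$, and let $S=k-L_r^k$. Since
$d_{ir}\leq1$,
\begin{equation}\label{slack}
j\leq S+L_r^j\quad\text{for } 0\leq j\leq k.
\end{equation}
Put $\gamma_i=\max_{i\leq j\leq k}g_j$, so that $\gamma_i\leq x_i^k$
and $1\leq\gamma_i\leq\rho m$. Let $s$ be the largest index with
$x_s^k>\gamma_s$, or $s=0$ if there is none. Let
\[
\ell=L_r^s,\qquad \ell^*=\min\Big\{\ell,\frac{S}{m-1}\Big\}.
\]
We bound separately the usage of the agents up to $s$ and that of the
later agents.

Let $A=\sum_{i\leq s}d_{ir}x_i^k$. Suppose that $s\geq1$. For $s<j\leq
k$ we have $h_j\leq x_j^k=\gamma_j\leq\gamma_s<x_s^k$. By
(\ref{levels}), it follows that $h_s=x_s^k>g_s$, and that agents
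$1,\ldots,s$ receive nothing in steps $s+1,\ldots,k$. Hence
$A\leq\beta s\leq\beta(S+\ell)$, which is also true for $s=0$. As no
share exceeds $\beta m$, we also have $A\leq\beta m\ell$. We claim
that
\begin{equation}\label{old}
A\leq\ell+(\beta m-1)\ell^*.
\end{equation}
If $\ell=\ell^*$, this is the second bound. Otherwise $\ell>\ell^*$
and $S=(m-1)\ell^*$, and the first bound gives
\[
A-\ell\leq\beta S-(1-\beta)\ell\leq\beta(m-1)\ell^*-(1-\beta)\ell^*
=(\beta m-1)\ell^*.
\]

For $s<i\leq k$ we have $x_i^k=\gamma_i$, and so
\[
\sum_{s<i\leq k}d_{ir}x_i^k=L_r^k-\ell+\int_1^{\rho m}P(\lambda)\,d\lambda,
\qquad
P(\lambda)=\sum_{s<i\leq k:\ \gamma_i>\lambda}d_{ir}.
\]
We claim that, for $1<\lambda<\rho m$,
\begin{equation}\label{tail}
P(\lambda)\leq\frac{\rho S}{\lambda-\rho}-\ell^*.
\end{equation}
The right side is at least $S/(m-1)-\ell^*\geq0$, so we may assume
$P(\lambda)>0$. Let $\tau\leq k$ be the last step with
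$g_\tau>\lambda$. Then $\tau>s$ and $P(\lambda)=L_r^\tau-\ell$. Since
$\lambda>1$, we have $\rho\tau/L^\tau>\lambda$. By (\ref{slack}),
\[
\lambda L_r^\tau\leq\rho\tau\leq\rho(S+L_r^\tau).
\]
Thus $L_r^\tau\leq\rho S/(\lambda-\rho)$, and (\ref{tail}) follows
because $\ell\geq\ell^*$.

Integrating (\ref{tail}) and adding (\ref{old}), we get
\begin{align*}
\sum_{i=1}^k d_{ir}x_i^k
&\leq L_r^k+(\beta m-1)\ell^*+\rho\Lambda(\rho)S-(\rho m-1)\ell^*\\
&\leq L_r^k+\Big(\frac{m}{m-1}(\beta-\rho)+\rho\Lambda(\rho)\Big)S.
\end{align*}
The second inequality uses $\beta\geq\rho$ and $\ell^*\leq S/(m-1)$.
By (\ref{rho}), the last expression is $L_r^k+S=k$. \q

\vspace{2mm}\noindent{\bf Theorem~2.} For every $\beta\in[0,1]$,
reserve DRF satisfies SI, DEF, SP and $\beta$-DPO, and is
$\rho_m(\beta)$-competitive for the maxmin objective. No mechanism
satisfying $\beta$-DPO has a larger ratio, even if it is randomized.
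In particular, the best ratio under DPO is exactly $1/m$.\\
{\bf Proof.} Reserve DRF is feasible by Lemma~2. It satisfies
$\beta$-DPO by construction, and $x_i^k\geq g_k$ gives SI and the
ratio. For DEF and SP we adapt the arguments of \cite{Kash14} for
dynamic DRF. By (\ref{levels}),
\begin{equation}\label{order}
x_j^k\leq\max\{x_j^{i-1},x_i^k\}\quad\text{for all } i,j\leq k.
\end{equation}
Since $d_{ir}=1$ for some $r$, agent $i$ values the bundle of agent
$j$ at no more than $x_j^k$. So envy implies $x_j^k>x_i^k$. Then
(\ref{order}) gives $x_j^k=x_j^{i-1}>0$, and hence $j<i$. This proves
DEF.

For SP, let agent $i$ report $\mathbf{d}'_i$, and mark the resulting
quantities by primes. Its utility at step $k$ is $c\,(x_i^k)'$, where
$c=\min_r d'_{ir}/d_{ir}\leq1$. Suppose that it gains at some step. By
(\ref{levels}) and irrevocability, there is then a step $k\geq i$ with
$c\,h'_k>x_i^k$. We have $(L^k)'\geq cL^k$, so $c\,\mu'_k\leq\mu_k$
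and $c\,g'_k\leq g_k\leq x_i^k$. Therefore $h'_k>g'_k$, and by
(\ref{levels}) every usage at step $k$ of the false run is at most
$\beta k$. The two runs agree before step $i$. By (\ref{order}), every
other agent $j\leq k$ has
\[
(x_j^k)'\geq\max\{x_j^{i-1},h'_k\}\geq x_j^k,
\]
while $(x_i^k)'d'_{ir}\geq c\,h'_kd_{ir}>x_i^kd_{ir}$ for all $r$. So
every usage at step $k$ of the truthful run is strictly below $\beta
k$. This contradicts $\beta$-DPO.

Next, let $\beta\in[0,1]$ be arbitrary, and consider a
$\rho$-competitive mechanism satisfying $\beta$-DPO. Since
$1/m\leq\rho_m(\beta)<1$, it is enough to treat $1/m<\rho<1$. Put
$a=1-1/m$ and $\kappa=a/(1-\rho)>1$. Let $t$ be a multiple of $m$, and
let $n=\lceil\kappa t\rceil$. The first $t$ agents form
$\epsilon$-groups, and the others have demand $(1,\ldots,1)$. Then
\[
L^j=j-(1-\epsilon)at\quad\text{for } t\leq j\leq n.
\]
Let $Y$ be the largest usage at step $t$. We have $Y\geq\beta t$ and
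$Y\geq L^t\min_{i\leq t}x_i^t$, so $\E Y\geq\max\{\beta,\rho\}t$. Each
later agent $j$ holds at least $x_j^j$ of every resource at step $n$,
and $\E x_j^j\geq\rho\mu_j$. Hence
\[
n\geq\max\{\beta,\rho\}\,t+\rho\sum_{j=t+1}^n\frac{j}{j-(1-\epsilon)at}.
\]
Divide by $t$, let $t\to\infty$, and then let $\epsilon\to0$. Since
$(\kappa-a)/(1-a)=(m-1)\rho/(1-\rho)$, we obtain
\begin{align*}
\max\{\beta,\rho\}&\leq\kappa-\rho\int_1^\kappa\frac{u}{u-a}\,du\\
&=\kappa-\rho(\kappa-1)-a\rho\Lambda(\rho)=B(\rho).
\end{align*}
As $B$ is strictly decreasing, $\rho\leq B(\rho)$ gives
$\rho\leq\beta_2$, and $\beta\leq B(\rho)$ gives $\rho\leq
B^{-1}(\beta)$. Thus $\rho\leq\rho_m(\beta)$. \q

\vspace{2mm} The impossibility proofs in Theorems 1 and 2 use
(\ref{cap}) only at step $n$. So, against the same benchmarks, the two
ratios remain optimal when the whole supply is available from the
first step.

\subsection{Both objectives}
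Dynamic DRF attains its ratio for the two objectives at once. Averaging
the two mechanisms above would do so at the cost of a factor $2$. We
avoid this loss by showing that, in units of $\sigma$, agent $i$ can be
charged $1+\ln\mu_i$ for maxmin and $\ln(m/\mu_i)$ for maxsum. The
total charge does not depend on $\mu_i$.

\vspace{2mm}\noindent{\bf Lemma~3.} Let $z_i^k=\max_{i\leq j\leq
k}\mu_j$. For all $k$ and $r$,
\[
\sum_{i=1}^k d_{ir}z_i^k\leq\sum_{i=1}^k(1+\ln\mu_i).
\]
{\bf Proof.} Let $\Delta_i=L^i-L^{i-1}\in[0,1]$, where $L^0=0$, and
let $U_k=\sum_{i\leq k}\Delta_iz_i^k$. The numbers $z_i^k$ are
positive and nonincreasing in $i$, and $L_r^i\leq L^i$ for all $i$.
Summation by parts therefore gives $\sum_{i\leq k}d_{ir}z_i^k\leq
U_k$.

For $j\geq2$, the identity $L^j\mu_j-L^{j-1}\mu_{j-1}=1$ can be
written as
\begin{equation}\label{id}
\Delta_j\mu_j+L^{j-1}(\mu_j-\mu_{j-1})=1.
\end{equation}
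Since $z_i^{j-1}\geq\mu_{j-1}$ for $i<j$, and $\mu_j\geq1$, we get
\begin{align*}
U_j-U_{j-1}&\leq\Delta_j\mu_j+L^{j-1}\max\{0,\mu_j-\mu_{j-1}\}\\
&=\max\{\Delta_j\mu_j,1\}\leq\Delta_j\mu_j+1-\Delta_j.
\end{align*}
Equation (\ref{id}) also gives
\[
\Delta_j\mu_j=1+(j-1)\Big(1-\frac{\mu_j}{\mu_{j-1}}\Big)
\leq1+(j-1)(\ln\mu_{j-1}-\ln\mu_j).
\]
Summing over $j=2,\ldots,k$ and using $U_1=\Delta_1=\mu_1=1$, we obtain
\[
U_k\leq k+\sum_{j=1}^k\ln\mu_j-k\ln\mu_k+(k-L^k).
\]
The lemma follows from $k-L^k=k(1-1/\mu_k)\leq k\ln\mu_k$. \q

\vspace{2mm}\noindent{\bf Theorem~3.} For every $\beta\in[0,1]$, there
is a deterministic mechanism satisfying $\beta$-SI and $\beta$-DPO
whose competitive ratio is at least
\[
\frac{\beta}{m}+\frac{1-\beta}{1+\ln m}
\]
for both objectives. At $\beta=0$ it is exactly optimal for maxsum.
For fixed $\beta<1$ and $m\to\infty$, it is asymptotically optimal
under $\beta$-DPO for both objectives, since $\sigma_m(\beta)$ and
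$\rho_m(\beta)$ are both $(1+o(1))(1-\beta)/\ln m$.\\
{\bf Proof.} Let $\sigma=1/(1+\ln m)$, apply Lemma~1 with
$g_i=\sigma\mu_i$, and put $\hat x_i^k=\sigma z_i^k+b_i^k$. These
shares are irrevocable. We have $\hat x_i^k\geq\sigma\mu_k$ and
$\sum_{i\leq k}\hat x_i^k\geq\sum_{i\leq k}(g_i+b_i^k)\geq\sigma
kV_k$. By Lemmas 1 and 3, every usage is at most
\[
\sigma\sum_{i=1}^k\Big(1+\ln\mu_i+\ln\frac{m}{\mu_i}\Big)=k.
\]
Since dynamic DRF satisfies SI and DPO, the shares $\beta\bar
x_i^k+(1-\beta)\hat x_i^k$ have the stated properties and ratio.
Optimality at $\beta=0$ follows from Theorem~1.

For $\beta=0$, the asymptotic formula follows from the expressions for
$\beta_1$ and $\beta_2$. Fix $\beta\in(0,1)$, and now write
$\sigma=\sigma_m(\beta)$ and $\rho=\rho_m(\beta)$. Both tend to $0$.
Both are at least $(1-\beta)/(1+\ln m)$, by Theorems 1 and 2 applied
to the mechanism just constructed. Hence $\ln(m\sigma/\beta)$ and
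$\Lambda(\rho)$ are $(1+o(1))\ln m$. For large $m$, equations
(\ref{sigma}) and (\ref{rho}) apply and give the formula. \q

\vspace{2mm}\noindent{\bf Remark.} The cautious LP mechanism of
\cite{Kash14} may exceed the quota before step $n$. It satisfies SI
and {\it envy freeness}: no present agent ever prefers the bundle of
another. Against the benchmarks $\mu_k$ and $kV_k$, every
deterministic mechanism with these two properties has ratio exactly
$1/m$ for both objectives, even if (\ref{cap}) is imposed only at step
$n$. Indeed, SI gives at least $1/m$. Conversely, let the first $m$
agents form an $\epsilon$-group. For each $i\leq m$, the remaining
agents might all be copies of agent $i$, so envy freeness and
irrevocability force $(n-m+1)x_i^m\leq n$. On the other hand,
$V_m\geq\mu_m=m/(1+(m-1)\epsilon)$. Letting $n\to\infty$ and
$\epsilon\to0$ proves the claim. In particular, DEF cannot be
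strengthened to envy freeness in Theorem~2 when $\beta<1$.

\section{An amortized constant-time algorithm}
For fixed $m$, the algorithm of \cite{Li15} computes step $k$ of
dynamic DRF in $O(k)$ time. This is the time needed to list $k$
shares, but the list need not be rewritten at every step. By
(\ref{levels}), the shares of reserve DRF are nonincreasing in the
order of arrival. We store them in a standard monotone stack of {\it
blocks} of consecutive agents, with the latest block on top. A block
records its last agent, the common share of its agents and the sum of
their demand vectors.

\vspace{2mm}\noindent{\bf Theorem~4.} Given $\beta$ and $\rho$, and
with the shares stored in blocks, the first $k$ steps of reserve DRF
take $O(mk)$ arithmetic operations and comparisons in total. This
includes dynamic DRF.\\
{\bf Proof.} At step $k$ we keep a set of active agents, initially
$\{k\}$, and the other agents stay on the stack. Let $D_r$ be the
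total demand of the active agents for resource $r$, and let $\alpha_r$
be the usage of the others. Put $F(u)=\max_r(\alpha_r+uD_r)$. The least
$h\geq g_k$ with $F(h)\geq\beta k$ is
\[
h=\max\Big\{g_k,\ \min_r\frac{\beta k-\alpha_r}{D_r}\Big\}.
\]
Let $p$ be the share of the top block, or $\infty$ if the stack is
empty. While $p<h$, we pop that block, make its agents active and
recompute $h$. At the end, we push the active agents as one block with
share $h$.

Let $p^-$ be the share of the last block popped in this step, or $0$
if there is none. Then $F$ agrees with $f_k$ between $p^-$ and $p$. We
always have $h\geq p^-$. Indeed, when a block with share $p<h$ is
popped, either $g_k\geq p$ or $F(p)<\beta k$. Popping it does not
change $F(p)$, so the new $h$ is at least $p$. At the end, therefore,
$p^-\leq h\leq p$. So $f_k(h)=F(h)\geq\beta k$, with equality unless
$h=g_k$. As $f_k$ is strictly increasing, $h=h_k$.

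Each step pushes one block, and each block is popped at most once.
Updating $g_k$, pushing and popping each take $O(m)$ operations. \q

\vspace{2mm} The pseudocode appears in the Appendix.

\section{Conclusion and Future Work}
We have determined the optimal maxsum and maxmin ratios under
$\beta$-DPO for every $m\geq2$ and every $\beta\in[0,1]$. Dynamic DRF
is exactly optimal under DPO. If any fixed fraction of the quota may
be held in reserve, the loss falls from linear to logarithmic in $m$.
For maxmin, this costs nothing in sharing incentives, dynamic envy
freeness or strategyproofness.

Theorem~3 shows that the two objectives are asymptotically compatible,
but we have not determined which pairs of ratios can be attained
together for a given $m$ and $\beta$. In particular, for
$\beta_1<\beta<1$ we do not know whether one mechanism satisfying
$\beta$-DPO can be $\sigma_m(\beta)$-competitive for both. Our hard
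instances let $n$ grow, and the exact ratios for a fixed number of
agents also remain to be found.

\section*{Appendix}
\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{{\sc Reserve DRF algorithm}}\\
\hline
1: & $\beta\leftarrow\max\{\beta,\beta_2\}$; $\rho\leftarrow\rho_m(\beta)$;\\
2: & start with an empty stack; $L_r\leftarrow0$, $\alpha_r\leftarrow0$ for all $r$;\\
3: & \textbf{for} $k=1,\ldots,n$ \textbf{do}\\
4: & \quad $L_r\leftarrow L_r+d_{kr}$, $D_r\leftarrow d_{kr}$ for all $r$;\\
5: & \quad $g\leftarrow\max\{1,\rho k/\max_rL_r\}$;\\
6: & \quad $h\leftarrow\max\{g,\min_r(\beta k-\alpha_r)/D_r\}$;\\
7: & \quad \textbf{while} there is a top block $(j,p,D')$ with $p<h$ \textbf{do}\\
8: & \qquad pop it; $\alpha_r\leftarrow\alpha_r-pD'_r$, $D_r\leftarrow D_r+D'_r$ for all $r$;\\
9: & \qquad $h\leftarrow\max\{g,\min_r(\beta k-\alpha_r)/D_r\}$;\\
10: & \quad \textbf{end while}\\
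11: & \quad push $(k,h,D)$; $\alpha_r\leftarrow\alpha_r+hD_r$ for all $r$;\\
12: & \textbf{end for}\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{Bei22} X. Bei, Z. Li, and J. Luo, Fair and efficient
multi-resource allocation for cloud computing, arXiv:2210.05237, 2022.

\bibitem{ElYaniv01} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin,
Optimal search and one-way trading online algorithms, Algorithmica
30(1), pp. 101--139, 2001.

\bibitem{Friedman15} E. Friedman, C.-A. Psomas, and S. Vardi, Dynamic
fair division with minimal disruptions. In Proceedings of EC'15, pp.
697--713, 2015.

\bibitem{Ghodsi11} A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S.
Shenker, and I. Stoica, Dominant resource fairness: fair allocation of
multiple resource types. In Proceedings of NSDI'11, pp. 323--336,
2011.

\bibitem{Im20} S. Im, B. Moseley, K. Munagala, and K. Pruhs, Dynamic
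weighted fairness with minimal disruptions, arXiv:2001.06841, 2020.

\bibitem{Jiang26} K. Jiang, K. El Husseini, W. Fan, and X. Zhang,
Trading utility for dynamic fairness in multiple resource division
with sequential demand, arXiv:2606.10472, 2026.

\bibitem{Kash14} I. Kash, A. D. Procaccia, and N. Shah, No agent left
behind: dynamic fair division of multiple resources, Journal of
Artificial Intelligence Research 51, pp. 579--603, 2014.

\bibitem{Li15} W. Li, X. Liu, X. Zhang, and X. Zhang, A note on the
dynamic dominant resource fairness mechanism, arXiv:1509.07935, 2015.

\bibitem{Lou26} Y. Lou and J. Luo, The price of strategyproofness in
fair multi-resource allocation for cloud computing, arXiv:2609.38034,
2026.

\bibitem{Parkes15} D. C. Parkes, A. D. Procaccia, and N. Shah, Beyond
dominant resource fairness: extensions, limitations, and
indivisibilities, ACM Transactions on Economics and Computation 3(1),
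Article 3, 2015.

\bibitem{Wu25} B. Wu, W. Bao, and B. B. Zhou, Augmenting online
algorithms for knapsack problem with total weight information. In
Proceedings of AAAI'25, 2025.

\bibitem{Zhou08} Y. Zhou, D. Chakrabarty, and R. Lukose, Budget
constrained bidding in keyword auctions and online knapsack problems.
In Proceedings of WINE'08, pp. 566--576, 2008.

\end{thebibliography}
\end{document}
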